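# A Classification of the Measures for Which $\mathcal L_2$-optimal Reduced-order Models Interpolate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\mathcal L_2(\mu)$-optimal rational reduced model satisfies interpolation conditions on a modified output, which is an integral transform of the true output. We ask when optimality forces interpolation of the true output at points determined by the reduced model. We consider one complex parameter, a measure $\mu$ with compact infinite support, models with poles in the unbounded component of its complement, and reduced models with simple poles. The $\mathcal H_2$ problem has this form after a Möbius transformation. With several outputs, three right-tangential conditions forced at distinct points for a single reduced model with pairwise nonparallel input directions imply that $\mu$ is a multiple of arc length on a circle. Two conditions do not. For scalar models, a Lagrange condition is forced at every reduced model of a given order precisely for arc length and for an explicit family of measures on a disk, some of which admit an additional point mass. Finally, the first-order conditions at every reduced model involve only finitely many samples if and only if $\mu$ is a finite sum of point masses and of measures given by meromorphic differentials on the boundaries of possibly multi-sheeted quadrature domains.

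## 1 Introduction

Hermite interpolation at the mirror images of the reduced poles is the basis of $\mathcal H_2$-optimal model order reduction [ML67, GAB08]. It expresses first-order optimality through finitely many evaluations of the full-order model (FOM), which makes the iterative rational Krylov algorithm practical. Mlinarić and Gugercin [MG22] placed these conditions in an $\mathcal L_2$ framework with a general measure. They obtained bitangential Hermite conditions for discrete least squares and for stationary parametric problems as well, but in both cases the interpolated function is a *modified* output. Transformed functions also appear for weighted norms [ABGA13] and for Hardy spaces on general domains [BB23]. The recent works [BB25, DAKV26] obtain Hermite conditions for other classes of reduced-order models (ROMs). See [ART25] for the present state of $\mathcal L_2$ rational approximation on the disk.

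All these results start from a norm and derive conditions, and we are not aware of a converse. For which measures does optimality force a rational ROM to interpolate the FOM itself?

We recall the problem from [MG22]. Given an output $y$ with values in $\mathbb C^{n_o\times n_i}$, one seeks a ROM of order $r$,
$$
\hat y(p)=\hat C(\hat A_1+p\hat A_2)^{-1}\hat B,\qquad \hat A_1,\hat A_2\in\mathbb C^{r\times r}, \tag{1.1}
$$
that minimizes
$$
\|y-\hat y\|^2=\int\|y(p)-\hat y(p)\|_F^2\,d\mu(p). \tag{1.2}
$$
We call a linear condition $\ell(y)=\ell(\hat y)$ *forced at $\hat y$* if it holds for every FOM $y$ for which $\hat y$ is optimal. Thus, as in the $\mathcal H_2$ case, the interpolation points may depend on $\hat y$ in any way, but not on $y$.

Under Assumption 2.1, and for ROMs with simple poles, our contributions are the following.

1. If $n_o\ge2$ and the input directions of a ROM are pairwise nonparallel, then three right-tangential conditions forced at distinct points characterize arc length on a circle. The number three is sharp (Section 3).
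2. For scalar models, we find all measures that force a Lagrange condition at every ROM of a given order. They include measures with two-dimensional support, but only arc length forces a Hermite condition at every such ROM (Section 4).
3. We find all measures for which stationarity can be decided from finitely many samples. It suffices to know that the modified output needs at most $d$ samples at each of $4d-1$ poles (Section 5).

Section 2 characterizes the forced conditions and Section 6 concludes. Two technical proofs are given in the appendices.

## 2 Mathematical Preliminaries

### 2.1 Setting

**Assumption 2.1.** The measure $\mu$ is finite and positive, and its support $\mathcal P\subset\mathbb C$ is compact and infinite. Let $\Omega$ be the unbounded component of $\mathbb C\setminus\mathcal P$, let $\Sigma=\mathbb C\setminus\Omega$, and let $\mathcal F$ be the algebra of rational functions without poles in $\Sigma$. The FOMs are the elements of $\mathcal F^{n_o\times n_i}$, and the pencil in (1.1) is invertible on $\Sigma$.

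Since $\mathcal P$ is infinite, $\langle f,g\rangle=\int\operatorname{tr}(g^*f)\,d\mu$ is an inner product on the FOMs. We write $k_\lambda(p)=1/(p-\lambda)$, and $m$ denotes normalized arc length on the unit circle. For a polynomial $Q(z,w)$ we put $Q^*(z,w)=\overline{Q(\bar w,\bar z)}$.

Unbounded supports and other pole regions reduce to this setting. For $\lambda_0$ in the pole region, put
$$
\tilde p=\frac1{p-\lambda_0},\qquad \tilde y(\tilde p)=(p-\lambda_0)y(p),\qquad d\tilde\mu(\tilde p)=\frac{d\mu(p)}{|p-\lambda_0|^2}. \tag{2.1}
$$
This preserves the form (1.1), the error (1.2), and interpolation. It turns both the $\mathcal H_2$ and the $h_2$ measure into a multiple of arc length on a circle.

A *sample* is the value of a function, or of one of its derivatives, at a point of $\Sigma$. A linear functional $\ell$ on $\mathcal F$ has *length at most $d$* if $\ell(u\mathcal F)=0$ for a nonzero polynomial $u$ of degree at most $d$. Equivalently, $\ell$ is a combination of the Hermite data at the zeros of $u$ in $\Sigma$.

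### 2.2 Conditions Forced by $\mathcal L_2$-optimality

We call a ROM *simple* if
$$
\hat y=\sum_{j=1}^r c_jb_j^*k_{\lambda_j}
$$
with distinct $\lambda_j\in\Omega$ and nonzero vectors $c_j,b_j$. The tangent space to the ROMs at $\hat y$ is
$$
\mathcal T=\Big\{\sum_{j=1}^r\big[(u_jb_j^*+c_jv_j^*)k_{\lambda_j}+\gamma_jc_jb_j^*k_{\lambda_j}^2\big]:\ u_j\in\mathbb C^{n_o},\ v_j\in\mathbb C^{n_i},\ \gamma_j\in\mathbb C\Big\}. \tag{2.2}
$$
An optimal $\hat y$ is *stationary*, that is, $y-\hat y\perp\mathcal T$. In terms of the modified output $Y(w)=\int y(p)(\bar p-w)^{-1}d\mu(p)$, stationarity reads
$$
(Y-\hat Y)(\bar\lambda_j)b_j=0,\qquad c_j^*(Y-\hat Y)(\bar\lambda_j)=0,\qquad c_j^*(Y-\hat Y)'(\bar\lambda_j)b_j=0 .
$$
This is the common form of the one-variable conditions in [MG22]. Note that $Y(\bar\lambda)=\langle y,k_\lambda\rangle$ entrywise. The next lemma shows that global optimality implies no further linear conditions.

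**Lemma 2.2.** *A linear condition $\ell(y)=\ell(\hat y)$ is forced at a simple ROM $\hat y$ if and only if $\ell=\langle\cdot,t\rangle$ for some $t\in\mathcal T$.*

*Proof.* See Appendix A. ∎

If $\mu$ is closed under conjugation and $\hat y$ is real, then $\mathcal T$ and $\mathcal T^\perp$ are spanned by their real elements. The lemma is therefore unchanged if all models are required to be real.

**Corollary 2.3.** *Let $\Sigma$ have empty interior. If $t\in\mathcal F$ and $\langle\cdot,t\rangle$ has finite length, then $t=0$. Hence no nontrivial linear relation among finitely many samples of $y-\hat y$ is forced at any simple ROM.*

*Proof.* By Lavrentiev's theorem, polynomials are dense in the continuous functions on a compact set with empty interior and connected complement. So $\langle u\mathcal F,t\rangle=0$ gives $u\bar t\,d\mu=0$, and $t=0$. For the last claim, apply this entrywise in Lemma 2.2. ∎

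This covers the stationary problems of [MG22], with any measure of infinite support on the parameter interval. The error may vanish in the interval, but its zeros cannot be predicted from $\hat y$.

## 3 Multi-input/Multi-output Models: Tangential Interpolation

Kerzman and Stein [KS78] proved that the Cauchy and Szegő kernels of a smooth domain coincide only for a disk. Their theorem concerns arc length and uses the whole kernel. Here the measure is arbitrary and three poles suffice.

### 3.1 Necessary Conditions on the Measure

We first locate the support by finding a square with integral zero, a standard device in moment problems [CF96].

**Lemma 3.1.** *If $\langle\cdot,k_\lambda\rangle$ has length at most $d$ for $4d-1$ distinct points $\lambda\in\Omega$, then $Q(p,\bar p)=0$ on $\mathcal P$ for a nonzero polynomial $Q$ of degree at most $2d-1$ in each variable.*

*Proof.* Let $\langle u_j\mathcal F,k_{\lambda_j}\rangle=0$, where $\deg u_j\le d$. We require that $u_j$ divide $Q(\cdot,\bar\lambda_j)$ for every $j$. These are at most $d(4d-1)$ linear equations in $4d^2$ coefficients, so there is a solution $Q\neq0$.

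Put $\pi(z)=\prod_j(z-\lambda_j)$ and $R(z,w)=Q(z,w)Q^*(z,w)/\pi(z)$. Since $\deg_wR\le4d-2$, partial fractions give constants $\alpha_j$ with
$$
\frac{R(z,w)}{\prod_j(w-\bar\lambda_j)}=\sum_j\alpha_j\frac{R(z,\bar\lambda_j)}{w-\bar\lambda_j}.
$$
Set $(z,w)=(p,\bar p)$ and integrate. As $R(\cdot,\bar\lambda_j)\in u_j\mathcal F$, we obtain
$$
\int\frac{|Q(p,\bar p)|^2}{|\pi(p)|^2}\,d\mu=\sum_j\alpha_j\langle R(\cdot,\bar\lambda_j),k_{\lambda_j}\rangle=0. \qquad∎
$$

**Lemma 3.2.** *Suppose that, for three distinct $\lambda_j\in\Omega$, the functional $\langle\cdot,k_{\lambda_j}\rangle$ is a multiple of evaluation at a point $\sigma_j\in\Sigma$. Then $\mu$ is a multiple of arc length on a circle, and $\sigma_j$ is the mirror image of $\lambda_j$.*

*Proof.* Apply Lemma 3.1 with $d=1$. The real or the imaginary part of $Q(p,\bar p)$ is a nonzero function of the form $A|p|^2+\operatorname{Re}(Bp)+C$, so $\mathcal P$ lies on a circle or a line. By Corollary 2.3, $\Sigma$ has interior points. Hence $\mathcal P$ is a full circle, which we may take to be the unit circle.

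Applying the hypothesis to $fk_{\lambda_j}$ shows that the probability measure $|k_{\lambda_j}|^2d\mu/\|k_{\lambda_j}\|^2$ integrates every polynomial $f$ to $f(\sigma_j)$. This determines its Fourier coefficients. It is not a point mass, so $|\sigma_j|<1$ and it is the Poisson measure of $\sigma_j$. Thus
$$
d\mu=C_j\frac{|p-1/\bar\lambda_j|^2}{|p-\sigma_j|^2}\,dm .
$$
Monic polynomials of equal degree, with zeros in the open disk and proportional moduli on the circle, coincide. Therefore $\{1/\bar\lambda_i,\sigma_j\}=\{1/\bar\lambda_j,\sigma_i\}$. For $i\ne j$ this gives $\sigma_j=1/\bar\lambda_j$, and so $\mu=C_jm$. ∎

**Theorem 3.3.** *Let Assumption 2.1 hold, let $n_o\ge2$, and let $\hat y$ be a simple ROM with pairwise nonparallel $b_1,\dots,b_r$. Suppose that for three distinct points $\sigma\in\Sigma$ a condition*
$$
y(\sigma)v=\hat y(\sigma)v,\qquad v=v(\sigma)\neq0,
$$
*is forced at $\hat y$. Then $\mu$ is a multiple of arc length on a circle. Each $\sigma$ is the mirror image of a pole $\lambda_j$, and the corresponding $v$ is parallel to $b_j$.*

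*Proof.* Fix one of the conditions and a vector $u$ that is parallel to no $c_j$. By Lemma 2.2, there is $t\in\mathcal T$ with $u^*e(\sigma)v=\langle e,t\rangle$ for all $e$. Take $e=fM$ with $f\in\mathcal F$ and $M$ constant. If $M$ is Frobenius-orthogonal to $uv^*$, then $\operatorname{tr}(M^*t)\in\mathcal F$ is orthogonal to $\mathcal F$ and so vanishes. Hence $t=g\,uv^*$, where $\langle f,g\rangle=f(\sigma)$ for all $f\in\mathcal F$.

Choose $x_j$ with $x_j^*c_j=0$ and $x_j^*u=1$. By (2.2), the principal part of $x_j^*t=gv^*$ at $\lambda_j$ is a multiple of $b_j^*k_{\lambda_j}$. So $g$ has at most a simple pole at $\lambda_j$, and it has none unless $v$ is parallel to $b_j$. Being nonzero and strictly proper, $g$ is a multiple of a single $k_{\lambda_j}$.

Evaluations at distinct points are not proportional, so the three conditions give three distinct poles. Lemma 3.2 completes the proof. ∎

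Lemma 3.2 also singles out the $\mathcal H_2\otimes\mathcal L_2$ measure of [MG22], up to the change (2.1) in each variable.

**Corollary 3.4.** *Let $\mu$ be a measure on $\mathbb C^2$ whose marginals satisfy Assumption 2.1, with associated $\Omega_i$ and $\mathcal F_i$. Suppose $\langle\cdot,k_\lambda\otimes k_\pi\rangle$ is a multiple of a point evaluation on $\mathcal F_1\otimes\mathcal F_2$ for all $(\lambda,\pi)$ in a nonempty open subset of $\Omega_1\times\Omega_2$. Then $\mu$ is a multiple of a product $m_1\times m_2$ of arc length measures on two circles.*

*Proof.* We may take the open set to be a product. For fixed $\pi$, Lemma 3.2 applies to the first marginal of $|1\otimes k_\pi|^2d\mu$, whose support is independent of $\pi$. This marginal therefore equals $g(\pi)m_1$, and the first coordinate of the evaluation point mirrors $\lambda$. The same holds in the other variable, so
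$$
\langle\cdot,k_\lambda\otimes k_\pi\rangle_\mu=C(\lambda,\pi)\,\langle\cdot,k_\lambda\otimes k_\pi\rangle_{m_1\times m_2}.
$$
Testing with $k_\lambda\otimes k_\pi$ gives $C=g(\pi)/\|k_\pi\|_{m_2}^2$, which is independent of $\lambda$. By symmetry, $C$ is constant. Continuing analytically in $(\bar\lambda,\bar\pi)$ and expanding at infinity, we find that $\mu$ and $Cm_1\times m_2$ have the same moments. ∎

### 3.2 Example

Two conditions do not suffice in Theorem 3.3. Let $\nu$ be the average of the harmonic measures of the point $1/2$ in the disks $|p|^2<1/2$ and $|p|^2<3/2$. Writing $f=f(0)+pg$, we find
$$
\int f\,d\nu=f(\tfrac12),\qquad \int f\,(\bar p-2)\,d\nu=\tfrac12f(0)+g(\tfrac12)-2f(\tfrac12)=-\tfrac32f(0).
$$
Hence $d\mu=|p-2|^2d\nu$ satisfies
$$
\langle f,k_2\rangle=-\tfrac32f(\tfrac12),\qquad \langle f,1\rangle=3f(0).
$$
The change (2.1) with $\lambda_0=3$ turns $k_2$ and $1$ into $k_{-1}$ and $k_0$. At every simple ROM having these two poles, right-tangential interpolation is forced at two distinct points. Yet the support consists of two circles.

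## 4 Single-input/Single-output Models: Lagrange Interpolation

In Section 3 the tangent directions separated the poles and excluded the double poles in (2.2). For scalar models neither happens, and new measures appear. For $|a|\le1$ and $\kappa\in\mathbb R$, define on the unit disk
$$
d\mu_{a,\kappa}=\frac{E(z)}{\pi|z-a|^2}\,dA(z),\qquad
E(z)=\begin{cases}\left|\dfrac{z-a}{1-\bar az}\right|^{2\kappa/(1-|a|^2)},&|a|<1,\\[3mm]
\exp\left(-\kappa\dfrac{1-|z|^2}{|z-a|^2}\right),&|a|=1,\end{cases}
$$
where $dA$ is area measure.

**Theorem 4.1.** *Let Assumption 2.1 hold, let $n_i=n_o=1$, and fix $r\ge1$. The following are equivalent.*

(a) *At every simple ROM of order $r$, some condition $y(\sigma)=\hat y(\sigma)$ is forced.*

(b) *There are pairwise disjoint sets $\Lambda_1,\dots,\Lambda_r\subset\Omega$, each with an accumulation point in $\Omega$, such that some condition $y(\sigma)=\hat y(\sigma)$ is forced whenever $\lambda_j\in\Lambda_j$ for all $j$.*

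(c) *Up to a complex affine change of the parameter and a positive factor, $\mu$ is one of*
$$
m,\qquad \mu_{a,\kappa}\ \ (|a|\le1,\ \kappa>0),\qquad \mu_{a,1-|a|^2}+c\,\delta_{1/\bar a}\ \ (0<|a|<1,\ c>0).
$$

*For these measures, interpolation is forced at all $r$ points $1/\bar\lambda_j$. If in* (b) *one can always choose $\sigma$ so that $y'(\sigma)=\hat y'(\sigma)$ is forced as well, then $\mu$ is a multiple of arc length on a circle.*

**Remark 4.2.** The measure $\mu_{0,1}$ gives the Bergman norm. In the variable $s=(1+z)/(1-z)$, the measure $\pi\mu_{1,\kappa}$ is $e^{-\kappa\operatorname{Re}s}|1+s|^{-2}dA(s)$ on the right half-plane, which is finite for $\kappa>0$. By (2.1) and Plancherel's theorem, it corresponds to the time-weighted error
$$
\int_0^\infty\frac{|h(t)-\hat h(t)|^2}{\kappa+2t}\,dt
$$
between impulse responses. Simple optimal ROMs for this error still interpolate the transfer function at their mirrored poles.

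The proof uses a version of the classical principle that separately rational functions are rational.

**Lemma 4.3.** *Let $S\subset\mathbb C$ be infinite, and let $t_\sigma$, $\sigma\in S$, be rational functions of bounded degree that are finite on $S$ and satisfy $t_\sigma(\tau)=\overline{t_\tau(\sigma)}$. Then there are coprime polynomials $A,B$ with $A/B=A^*/B^*$ such that $t_\sigma=(A/B)(\cdot,\bar\sigma)$ for all but finitely many $\sigma\in S$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 4.1.* Clearly (a) implies (b). Assume (b). We write $z$ for the parameter.

*Step 1: reduction to one pole.* Let $S$ be the set of $\sigma\in\Sigma$ such that $f(\sigma)=\langle f,t_\sigma\rangle$ on $\mathcal F$ for a strictly proper $t_\sigma\in\mathcal F$ of degree at most $2r$ with at most double poles. The function $t_\sigma$ is unique and nonzero. By Lemma 2.2, every set $\{\lambda_1,\dots,\lambda_r\}$ with $\lambda_j\in\Lambda_j$ contains all poles of some $t_\sigma$. Hence $S$ is infinite. Since $t_\sigma(\tau)=\langle t_\sigma,t_\tau\rangle$, Lemma 4.3 provides $K=A/B$.

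The algebraic set $\{B(z,w)=B(z',w)=0\}$ has finite fibers over all but finitely many $w$. So the pairs of poles of a common $t_\sigma$ lie in the zero set of a nonzero polynomial $R(z,z')$. Call $\lambda$ *single* if it is the only pole of some $t_\sigma$. If every $\Lambda_j$ had infinitely many points that are not single, we could choose such points $\lambda_j$ with $R(\lambda_i,\lambda_j)\ne0$ for all $i\neq j$. No $t_\sigma$ would have all its poles among them, a contradiction. Thus the single points accumulate at some $\lambda_0\in\Omega$.

For all but finitely many $w$, the polynomials $A(\cdot,w)$ and $B(\cdot,w)$ are coprime and have full degree. For infinitely many $w$, their quotient is strictly proper with one pole, of order at most two. Hence $\deg_zA<\deg_zB\le2$, and if $\deg_zB=2$, its discriminant vanishes identically. So $B=b(w)D^l$ with $l\le2$, where $D$ is irreducible of degree one in $z$.

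The pole moves, so $D$ depends on $w$. Since $B^*$ is proportional to $B$, the factor $b$ is constant and we can arrange $D^*=D$. Therefore
$$
K=N/D^2,\qquad N^*=N,\quad D^*=D,
$$
with $N$ and $D$ of degree at most one in each variable. The relation $D(\lambda,\bar\sigma)=0$ makes $\bar\sigma$ a Möbius function of $\lambda$. The points $\sigma$ belonging to single points thus accumulate at the point $\sigma_0\in\Sigma$ that corresponds to $\lambda_0$.

*Step 2: a differential equation for $\mu$.* The change (2.1) multiplies $K$ by $(z-\lambda_0)(w-\bar\lambda_0)$ and preserves its form. After a further affine change, we have $\lambda_0=\infty$, $\sigma_0=0$, and
$$
K(z,w)=\frac{n_0+n_1z+\bar n_1w+n_2zw}{(1-\varepsilon zw)^2}=\sum_{n\ge0}P_n(z)w^n,
$$
with $\varepsilon=\pm1$ and real $n_0,n_2$. For a polynomial $f$, both sides of $\langle f,K(\cdot,\bar\sigma)\rangle=f(\sigma)$ are holomorphic near $\sigma=0$, so the identity holds there. Thus $\langle f,P_n\rangle=f^{(n)}(0)/n!$. In particular,
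$$
0<\|P_n\|^2=\varepsilon^n\big((n+1)n_0+\varepsilon\,n\,n_2\big)\qquad(n\ge0).
$$
An affine function of $n$ cannot alternate in sign, so $\varepsilon=1$. Then $P_n=Lz^n$, where
$$
Lg=qg'+sg,\qquad q=n_1z^2+(n_0+n_2)z+\bar n_1,\qquad s=n_0+n_1z .
$$
Consequently $\langle f,Lg\rangle_\mu=\langle f,g\rangle_m$ for all polynomials $f,g$. Polynomials in $z,\bar z$ are $C^1$-dense on compact sets, so
$$
\int(\bar q\,\bar\partial\varphi+\bar s\varphi)\,d\mu=\int\varphi\,dm\qquad\text{for all smooth }\varphi. \tag{4.1}
$$

If $q=0$, then $n_0\mu=m$. Suppose $q\neq0$. In $\langle Lg,g\rangle_m=\|Lg\|_\mu^2\ge0$, take $g=z^nh$, divide by $n$, and let $n\to\infty$. This gives $\int(q/z)|h|^2dm\ge0$ for every polynomial $h$, so $q/z\ge0$ on the unit circle. By the Fejér–Riesz factorization, after scaling $\mu$,
$$
q=(z-a)(1-\bar az),\qquad s=\kappa-\bar a(z-a),\qquad |a|\le1,\quad\kappa\in\mathbb R .
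$$

*Step 3: solution of the equation.* Put $\rho=E/|z-a|^2$ and
$$
G=\bar q\rho=E\,\frac{1-a\bar z}{z-a}.
$$
Both formulas for $E$ give $\bar\partial\log E=\kappa/\bar q$, and hence $\bar\partial G=\bar s\rho$. Moreover, $G=1/z$ on the unit circle, except possibly at $a$. Stokes' theorem applied to $\varphi G\,dz$ shows that $\mu_{a,\kappa}$ satisfies (4.1) for every $\varphi$ that vanishes near $a$.

On the connected open set $\{q\ne0\}$, the difference $\eta=\mu-\mu_{a,\kappa}$ therefore solves $\bar\partial(\bar q\eta)=\bar s\eta$. If $\psi$ is a local primitive of $s/q$, then $e^{-\bar\psi}\bar q\eta$ is holomorphic by Weyl's lemma. So $\eta$ is real analytic on this set. It vanishes near infinity, and hence on the whole set.

For $\kappa\le0$ we have $E\ge1$, so $\mu_{a,\kappa}$ has infinite mass. Thus $\kappa>0$. Then $G=o(1/|z-a|)$ as $z\to a$ in the disk, and cutting out a small disk around $a$ shows that $\mu_{a,\kappa}$ satisfies (4.1) for all $\varphi$.

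The measure $\eta$ is carried by the zeros $\zeta$ of $q$, and (4.1) now reduces to $s(\zeta)\eta(\{\zeta\})=0$. Since $s(a)=\kappa$ and, for $a\ne0$, $s(1/\bar a)=\kappa-1+|a|^2$, we obtain the list in (c) in the changed parameter.

*Step 4: converse and remaining claims.* By Step 3, each listed measure satisfies (4.1), with $q=0$ and $s=1$ in the case of $m$. For $\lambda\in\Omega$, $\sigma=1/\bar\lambda$ and $f\in\mathcal F$, take $\varphi=f/(1-\sigma\bar z)$ near $\Sigma$. We obtain
$$
f(\sigma)=\big\langle f,\,L(1-\bar\sigma z)^{-1}\big\rangle,\qquad L(1-\bar\sigma z)^{-1}\in\operatorname{span}\{k_\lambda,k_\lambda^2\}.
$$
So (c) implies (a), with interpolation at every mirrored pole.

This also shows that, under (b), the single points accumulate at infinity in the original parameter. We can therefore repeat Steps 2 and 3 with $\lambda_0=\infty$, using only affine changes. This proves (c).

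For the Hermite claim, keep in $S$ only those $\sigma$ for which $f\mapsto f'(\sigma)$ is also represented by a function with at most double poles. The same argument gives infinitely many such $\sigma$ near $0$. At these points the derivative is represented by $\partial_wK(\cdot,\bar\sigma)$. If $q\ne0$, then
$$
K(z,w)=\frac{\kappa}{1-zw}+\frac{(z-a)(w-\bar a)}{(1-zw)^2},
$$
and $\partial_wK(\cdot,\bar\sigma)$ has a triple pole unless $\sigma\in\{0,a\}$. Hence $q=0$. ∎

## 5 Optimality Conditions with Finitely Many Samples

Sections 3 and 4 asked for one sample per condition. For discrete least squares [MG22] and rational frequency weights [ABGA13], each condition combines several samples. We now find all measures of this kind.

We say that *stationarity at $\hat y$ can be decided from finitely many samples* if there is a nonzero polynomial $u$ such that stationarity depends only on the Hermite data of $y$ at the zeros of $u$ in $\Sigma$. Equivalently, $u\mathcal F^{n_o\times n_i}\perp\mathcal T$.

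Let $X$ be a compact connected Riemann surface with an antiholomorphic involution $\tau$ whose fixed set $\Gamma$ separates $X$ into two halves $X_+$ and $X_-$. Let $z$ be a nonconstant meromorphic function with all its poles in $X_-$. Let $\omega\ne0$ be a meromorphic differential that is finite and nonnegative along $\Gamma=\partial X_+$. We call the image of $\omega|_\Gamma$ under $z$ an *elementary measure*.

When $z$ is injective on $X_+$, its image is a quadrature domain [AS76, Gus83]. In general it is a multi-sheeted domain of the kind studied in [GT11]. The same geometry arises for subnormal operators with finite-rank self-commutator [MY97, Yak98]. Here we assume nothing about the shape of the support, and we determine the density as well.

### 5.1 Characterization of the Measures

**Theorem 5.1.** *Let Assumption 2.1 hold and fix $r,n_i,n_o\ge1$. The following are equivalent.*

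(a) *At every simple ROM of order $r$, stationarity can be decided from finitely many samples.*

(b) *For some $d\ge1$, the functional $\langle\cdot,k_\lambda\rangle$ has length at most $d$ at $4d-1$ distinct points $\lambda\in\Omega$.*

(c) *The measure $\mu$ is a finite sum of point masses and elementary measures.*

*In this case the lengths of $\langle\cdot,k_\lambda\rangle$ and $\langle\cdot,k_\lambda^2\rangle$ are bounded uniformly for $\lambda\in\Omega$.*

*Proof.* Under (a), $\langle\cdot,k_\lambda\rangle$ has finite length for every $\lambda\in\Omega$. Since $\Omega$ is uncountable, (b) follows.

Assume (c) and consider one elementary summand. The function $w=\overline{z\circ\tau}$ is meromorphic and equals $\bar z$ on $\Gamma$. We have $z(\Gamma)\subset\mathcal P$, so $z(X_+)\subset\Sigma$ by the maximum principle. Hence $f\circ z$ is holomorphic on $X_+\cup\Gamma$ for $f\in\mathcal F$, and the summand contributes
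$$
\int_\Gamma\frac{(f\circ z)\,\omega}{(w-\bar\lambda)^l}=2\pi i\sum_{x\in X_+}\operatorname{Res}_x\frac{(f\circ z)\,\omega}{(w-\bar\lambda)^l} \tag{5.1}
$$
to $\langle f,k_\lambda^l\rangle$. This functional has length at most $l\deg z$ plus the number of poles of $\omega$, counted with multiplicity. A point mass contributes length one. This proves (a) and the uniform bound.

It remains to show that (b) implies (c).

*Step 1: the double Cauchy transform is rational.* Take $Q$ and $\pi$ from the proof of Lemma 3.1, and replace $Q$ by its squarefree part. Write $Q=\sum_{j=0}^na_j(z)w^j$ with $a_n\ne0$. Here $n\le2d-1$, and $n\ge1$ because $\mathcal P$ is infinite.

Let $\mathcal A$ be the space of $g\in\mathcal F$ for which $\langle\cdot,g\rangle$ has finite length. By partial fractions, it contains $p^j/\pi$ for $j<4d-1$. Since $Q(p,\bar p)=0$ on $\mathcal P$,
$$
\langle a_nf,p^ng\rangle=-\sum_{j<n}\langle a_jf,p^jg\rangle .
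$$
So $p^ng\in\mathcal A$ whenever $g,pg,\dots,p^{n-1}g\in\mathcal A$. By induction, $\mathcal A$ contains every $p^j/\pi$, and hence every polynomial. It follows that $\int p^i\bar p^j(z-p)^{-1}d\mu$ is a rational function of $z\in\Omega$ for all $i,j$.

For large $|z|$ and $|w|$, put
$$
\mathcal C(z,w)=\int\frac{d\mu(p)}{(z-p)(w-\bar p)} .
$$
Write $Q(z,w)-Q(p,\bar p)=(z-p)U+(w-\bar p)V$, where $U,V$ are polynomials in $z,w,p,\bar p$. Then
$$
Q\,\mathcal C=\int\frac{U\,d\mu}{w-\bar p}+\int\frac{V\,d\mu}{z-p}.
$$
By the preceding paragraph and its complex conjugate,
$$
\mathcal C=\frac{M(z,w)}{a(z)b(w)Q(z,w)}
$$
for some polynomials $M,a,b$. We cancel common factors and move one-variable factors of $Q$ into $a$ and $b$. The new $Q$ is squarefree, coprime to $M$, and has no one-variable factor. Since $\mathcal C$ is holomorphic when both variables are large, $Q$ has no zeros there.

For every polynomial $F$ and all large $R$, Cauchy's formula gives
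$$
\int F(p,\bar p)\,d\mu=\frac1{(2\pi i)^2}\oint_{|z|=R}\oint_{|w|=R}F\,\mathcal C\,dw\,dz. \tag{5.2}
$$
The right-hand side vanishes for all multiples of $abQ$. Therefore $(abQ)(p,\bar p)=0$ on $\mathcal P$.

*Step 2: passage to a Riemann surface.* Up to finitely many points, $\mathcal P$ is covered by the sets $Z=\{p:Q_1(p,\bar p)=0\}$, where $Q_1$ runs over the irreducible factors of $Q$. These sets have finite pairwise intersections. It suffices to show that the restriction of $\mu$ to an infinite $Z$ has the form (c).

For such a $Z$, Bézout's theorem shows that $Q_1^*$ is proportional to $Q_1$. The compact Riemann surface $X$ of $Q_1$ thus carries meromorphic functions $z,w$ and an involution $\tau$ induced by $(z,w)\mapsto(\bar w,\bar z)$. Let $\Gamma$ be its fixed set, and let $S_z,S_w$ be the pole sets of $z,w$. They are exchanged by $\tau$. They are disjoint because $Q$ has no zeros with both variables large. So $S=S_z\cup S_w$ misses $\Gamma$.

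Let $e(z)$ be a nonzero polynomial that vanishes at the finitely many $p$ for which $(p,\bar p)$ is a singular point of $Q=0$. Every point of $Z\setminus\{e=0\}$ has exactly one preimage in $\Gamma$ under $z$. The restriction of $\mu$ to this set therefore lifts to a measure $\tilde\mu$ on $\Gamma$.

Let $\mathcal O$ be the algebra of meromorphic functions on $X$ with poles only in $S$. It is the integral closure of $\mathbb C[z,w]/(Q_1)$ and is a finite module over that ring. Hence there is a polynomial $g$, nonzero on $X$, such that $gf$ is the restriction of a polynomial for every $f\in\mathcal O$. Put $h=ab\,(Q/Q_1)\,eg$ and apply (5.2) to $F=ab\,(Q/Q_1)\,e\,(gf)$. This polynomial vanishes on $\mathcal P\setminus Z$ and at the zeros of $e$, so the left-hand side is $\int_\Gamma fh\,d\tilde\mu$.

For $|z|=R$ large, all roots $w$ of $Q_1$ are simple and lie in $|w|<R$. Taking residues in $w$, the right-hand side becomes the integral of $f\,egM\,dz/(2\pi i\,\partial_wQ_1)$ over the curve $|z|=R$ in $X$. This curve surrounds $S_z$. Therefore, for a meromorphic differential $\theta$ independent of $f$,
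$$
\int_\Gamma fh\,d\tilde\mu=2\pi i\sum_{x\in S_z}\operatorname{Res}_x(f\theta)\qquad(f\in\mathcal O). \tag{5.3}
$$

*Step 3: recovery of the measure.* Let $\chi$ be a smooth function that equals one near $S_z$ and is supported in small disks avoiding $\Gamma$, $S_w$ and the other poles of $\theta$. By (5.3) and Stokes' theorem, the complex measure
$$
\nu=h\tilde\mu+\bar\partial\chi\wedge\theta
$$
annihilates $\mathcal O$.

We use Serre duality [Ser55] in the following form. Suppose a measure on $X$, supported away from an effective divisor $\Delta$, annihilates all meromorphic functions with poles bounded by $\Delta$. Then it equals $\bar\partial u$ for a $(1,0)$-current $u$ that is holomorphic near $\Delta$ and vanishes on $\Delta$, with multiplicity.

Take $\Delta=nS$. For large $n$, no nonzero holomorphic differential vanishes on $\Delta$, so $u$ is unique and hence independent of $n$. Thus $u=0$ near $S$. Locally, $u$ is the Cauchy transform of a measure plus a holomorphic term, so it is integrable.

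Put $v=\chi\theta-u$. Then $\bar\partial v=-h\tilde\mu$ on $X\setminus S$. In particular, $v$ is meromorphic on $X\setminus\Gamma$. It equals $\theta$ near $S_z$ and zero near $S_w$.

The set $X\setminus\Gamma$ is either connected or has two components exchanged by $\tau$, so every component meets $S$. If $\theta=0$, the identity theorem gives $v=0$ almost everywhere. Then $\tilde\mu$ is carried by the finitely many zeros of $h$.

If $\theta\ne0$, no component meets both $S_z$ and $S_w$. So there are two components $X_-\supset S_z$ and $X_+\supset S_w$, with $v=\theta$ on $X_-$ and $v=0$ on $X_+$. By Stokes' theorem, $\tilde\mu$ agrees outside a finite set with $\omega|_\Gamma$, where $\omega=\pm\theta/h$. Since $\tilde\mu$ is finite and positive, $\omega$ has no pole on $\Gamma$ and is nonnegative there. Thus $\mu|_Z$ is an elementary measure plus finitely many point masses. ∎

Theorem 5.1 excludes every support of positive area. It also excludes every support that contains a line segment or an arc of a noncircular ellipse, whatever the density. Indeed, the equation of such a curve would hold identically for $(z,w)$ on one of the surfaces $X$, and it would force $w$ to have a pole wherever $z$ does.

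### 5.2 Example

Let $\varphi(\zeta)=\zeta+a\zeta^2$ with real $a\ne0$, and let $\mu$ be the image of $m$ under $\varphi$. This is an elementary measure on a limaçon. For $\lambda\in\Omega$, both roots $\zeta_\pm$ of $\bar\lambda\zeta^2-\zeta-a$ lie in the unit disk. When they are distinct, (5.1) gives
$$
Y(\bar\lambda)=\sum_{\pm}\frac{\zeta_\pm}{1-2\bar\lambda\zeta_\pm}\,y\big(\varphi(\zeta_\pm)\big).
$$
Each reduced pole now has two mirror images. The exact first-order conditions can be evaluated from the values and first derivatives of the FOM at these points.

## 6 Conclusion

For one parameter and simple reduced poles, we determined when the conditions of the $\mathcal L_2$ framework are conditions on samples of the original model. Tangential interpolation characterizes the $\mathcal H_2$ measure up to Möbius transformations, and a single ROM as in Theorem 3.3 is enough to detect it. Scalar Lagrange interpolation allows one further explicit family. Finitely many samples suffice exactly for finite sums of point masses and elementary measures. In particular, the modified output for stationary problems on an interval cannot be replaced by samples at points determined by the ROM.

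We do not know whether the number $4d-1$ is sharp for $d\ge2$. Analogues of Theorems 4.1 and 5.1 for several parameters also remain open.

## Appendix A: Proof of Lemma 2.2

Optimal ROMs are stationary, so $\langle\cdot,t\rangle$ is forced for every $t\in\mathcal T$. For the converse, we claim that there is a constant $C$ such that
$$
\operatorname{dist}(g-\hat y,\mathcal T)\le C\|g-\hat y\|^2 \tag{A.1}
$$
for every ROM $g$ of order $r$.

Otherwise there are ROMs $g_n$ that violate (A.1) with $C=n$, and then $\|g_n-\hat y\|<1/n$. Write $g_n=N_n/q_n$, where $q_n$ is the determinant of the pencil scaled to unit coefficient norm and $\deg N_n<r$. Along a subsequence, $q_n\to q\ne0$ and $N_n=q_ng_n\to q\hat y$ in $\mathcal L_2(\mu)$. The $N_n$ lie in a finite-dimensional space, so $q\hat y$ is a polynomial and the coefficients converge. As $\deg q\le r$, the polynomial $q$ is a constant multiple of $\prod_j(p-\lambda_j)$.

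For large $n$, then, $g_n$ is simple, and its poles and rank-one residues converge to those of $\hat y$. The map from poles and rank-one residues to $\mathcal L_2(\mu)$ is a smooth immersion with tangent space $\mathcal T$ at $\hat y$. Taylor's theorem gives (A.1) along the subsequence with a fixed constant, a contradiction.

Now let $e\in\mathcal F^{n_o\times n_i}$ be orthogonal to $\mathcal T$, and put $y=\hat y+\epsilon e$ with $\epsilon>0$. By (A.1), every ROM $g$ satisfies
$$
\|y-g\|^2-\|y-\hat y\|^2=\|g-\hat y\|^2-2\epsilon\operatorname{Re}\langle e,g-\hat y\rangle\ge(1-2\epsilon C\|e\|)\,\|g-\hat y\|^2 .
$$
So $\hat y$ is globally optimal for $y$ when $\epsilon$ is small, and a forced $\ell$ satisfies $\ell(e)=0$. Thus $\ell$ vanishes on $\mathcal T^\perp$. Since $\mathcal T$ is finite-dimensional, $\ell=\langle\cdot,t\rangle$ for some $t\in\mathcal T$. ∎

## Appendix B: Proof of Lemma 4.3

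Let $n$ bound the degrees. Fix distinct $\tau_0,\dots,\tau_{2n}\in S$ and define the rational functions $g_j(w)=\overline{t_{\tau_j}(\bar w)}$. The $2n+1$ linear equations
$$
A(\tau_j,w)=g_j(w)B(\tau_j,w)
$$
have a nonzero solution over $\mathbb C(w)$ with $\deg_zA,\deg_zB\le n$. Here $B\ne0$, since otherwise $A$ would have $2n+1$ zeros. After clearing denominators, $A$ and $B$ are polynomials.

For $\sigma\in S$ we have $g_j(\bar\sigma)=t_\sigma(\tau_j)$. So $A(\cdot,\bar\sigma)-t_\sigma B(\cdot,\bar\sigma)$ has $2n+1$ zeros and a numerator of degree at most $2n$, and it vanishes identically. The symmetry of $t_\sigma(\tau)$ now gives $AB^*=A^*B$ at all points $(\tau,\bar\sigma)$ with $\tau,\sigma\in S$, and hence everywhere. Finally, $B(\cdot,\bar\sigma)\neq0$ for all but finitely many $\sigma$, and we may cancel the common factors of $A$ and $B$. ∎
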